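# A Sharp Rate Limit for Spectral Priors on Nonstationary Covariance Functions in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Paciorek and Schervish (2003) build a nonstationary covariance from a field of kernel matrices, and give the log eigenvalues of those matrices stationary Gaussian process (GP) priors. We determine how fast such a prior can learn the covariance. We take two inputs and $n$ noisy replicates, each seen at a fixed number of random sites, with only the kernel matrices unknown. Suppose that the true field is analytic and that its ellipses pass nondegenerately through a circle at an interior point. Then the squared posterior error, averaged over the first $n$ sample sizes, is at least $cn^{-2/3}$. The constant is the same for every mixture of stationary GPs and every prior on the eigenvectors.

When all circular points are nondegenerate, this order is attained by tempered posteriors under a Matérn version of the original prior, and by the ordinary posterior when the eigenvectors are known. Priors on the matrix logarithm attain every exponent below 1. The main tool is a sharp small ball bound near a conical function that holds uniformly over all stationary GPs.

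## The General Problem of Circular Kernels

In two dimensions a kernel matrix is an ellipse. Let $D=[-1,1]^2$, and write the true field as

$$\log\Sigma_0(x)=\tau(x)I+\begin{pmatrix}z_1(x)&z_2(x)\\ z_2(x)&-z_1(x)\end{pmatrix}.$$

Its log eigenvalues are $g_\pm=\tau\pm|z|$. A zero of $z$ is a *circular point*, and it is *nondegenerate* if the Jacobian of $z$ is invertible there. The simplest example is $\tau=0$, $z(x)=x$.

Eigenvalue crossings have codimension two (von Neumann and Wigner 1929), and nondegenerate circular points survive small smooth perturbations. A circular point is forced whenever the major axis makes a net turn around a closed curve, as when the ellipses follow the coast of an island.

At a nondegenerate circular point the eigenvalues form a cone, however smooth the matrices are. The problem of variable smoothness, which the nonstationary model was designed to solve, therefore returns one level up in the hierarchy. We show that no choice of stationary hyperpriors removes it.

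## Current Approaches

- Priors for kernel matrices:
  - Paciorek and Schervish (2003), extending Higdon, Swall, and Kern (1999), put stationary GPs on $\log\lambda_1$, $\log\lambda_2$ and the coordinates $(a,b)$ of an unnormalized eigenvector. Risser and Turek (2020) also offer eigenvalue coordinates.
  - Covariance modelling through the matrix logarithm goes back to Leonard and Hsu (1992).
- Lower bounds for GP posteriors:
  - Castillo (2008) treats a given Gaussian prior through its concentration function.
  - Agapiou and Wang (2024) and Giordano, Ray, and Schmidt-Hieber (2022) treat general Gaussian priors, in the worst case over a function class. They use the linearity of the posterior mean, which is lost when hyperparameters are learned.
  - Rousseau and Szabó (2017) treat learned hyperparameters within specified families.
- Our bound holds at a single fixed truth and allows an arbitrary hyperprior on the entire spectral measure. It also allows the two eigenvalue processes to exchange roles on an arbitrary set.

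## A Bayesian Model for Replicated Fields

- Let $M(q)$ be the Matérn correlation of smoothness $\nu>0$ at squared distance $q$. Define

$$\varrho(A,B)=\frac{|A|^{1/4}|B|^{1/4}}{|(A+B)/2|^{1/2}},\qquad K(h;A,B)=\varrho(A,B)\,M\Big(h^T\big(\tfrac{A+B}{2}\big)^{-1}h\Big).$$

  By Theorem 1 of Paciorek and Schervish (2003), $R_\Sigma(x,y)=K(x-y;\Sigma(x),\Sigma(y))$ is a correlation function for every field $\Sigma$. Write $R_0=R_{\Sigma_0}$.

- Each replicate is an independent draw from $\mathrm{GP}(0,\sigma^2R_{\Sigma_0})$, observed with independent $N(0,\eta^2)$ errors at $s\ge2$ independent uniform sites in $D$. The numbers $s$, $\nu$ and $\sigma,\eta>0$ are fixed and known.

- **Standing assumption.** $\Sigma_0$ is real analytic on an open square containing $D$, and has a nondegenerate circular point in the interior of $D$.

- A **spectral prior** $\Pi$ is the law of a measurable field $\Sigma=\Gamma^T\mathrm{diag}(\lambda_1,\lambda_2)\Gamma$, with $\Gamma$ orthogonal, in which $\log\lambda_1$ is a mixture of stationary GPs with continuous covariances. The mixing law is arbitrary. So are $\lambda_2$, $\Gamma$ and their dependence on $\lambda_1$.

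- With the Frobenius norm on matrices, the loss is

$$d(\Sigma)^2=\int_D\min\{1,\|\log\Sigma-\log\Sigma_0\|^2\}\,dx.$$

- Let $p_\Sigma$ be the density of one replicate, and let $\Lambda_n$ be the product of $p_\Sigma/p_{\Sigma_0}$ over $n$ replicates. For $0<\gamma\le1$, put

$$Z_n=\int\Lambda_n^\gamma\,d\Pi,\qquad d\Pi_n=Z_n^{-1}\Lambda_n^\gamma\,d\Pi,\qquad r_n=E\int d(\Sigma)^2\,d\Pi_n.$$

  The ordinary posterior has $\gamma=1$, and tempered posteriors have $\gamma<1$. Expectations over data are taken under $\Sigma_0$.

## The Limit on Spectral Priors

For a function $u$, let $e_u=\min\{1,|u-g_+|,|u-g_-|\}$. Positive constants $c,C$ may change from line to line.

- **Theorem 1.** There are $\theta,\varepsilon_0>0$, depending only on $\Sigma_0$, such that every measurable stationary GP $W$ on $\mathbb R^2$ with continuous covariance satisfies

$$P\Big(\int_De_W^2\le\varepsilon^2\Big)\le e^{-\theta/\varepsilon},\qquad 0<\varepsilon<\varepsilon_0.$$

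  Consequently, $\Pi(d\le\varepsilon)\le e^{-\theta/\varepsilon}$ for every spectral prior.

- **Theorem 2.** There is $c>0$ such that, for every spectral prior and every $0<\gamma\le1$:

  (a) $\displaystyle \frac1n\sum_{k=0}^{n-1}r_k\ge cn^{-2/3}$ for all $n\ge1$;

  (b) $\displaystyle\liminf_{n\to\infty}E\,\Pi_n(d\le cn^{-1/3})=0$.

  Since $c$ does not depend on the prior, (a) also covers priors tuned to $n$ and to $\Sigma_0$.

- **Theorem 3.** For every measurable field $\Sigma$,

$$c\,d(\Sigma)\le\|R_\Sigma-R_0\|_{L^2(D^2)}\le C\,d(\Sigma).$$

  Thus Theorem 2 also bounds the error in the correlation function itself.

## Proof of Theorem 1

The last assertion follows from the first, because Weyl's inequality gives $\int_D e_{\log\lambda_1}^2\le d(\Sigma)^2$.

Move the circular point to the origin. Choose $Q=[-4\ell,4\ell]^2$ so that $2Q\subset D$ and $c|x|\le|z(x)|\le C|x|$ on $Q$. We will choose $\beta\in(0,1]$, then $\theta\in(0,1]$, then $\varepsilon_0\le\theta$. The constants $c,C$ do not depend on these choices or on $W$.

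Put $m=\lceil\theta/\varepsilon\rceil$, and suppose that $\mathcal E=\{\int_De_W^2\le\varepsilon^2\}$ has probability greater than $e^{-m}$. We show that $W$ then has so few effective degrees of freedom that it can neither switch branches nor form the tip of the cone.

Write $W(x)=\mu+\xi(\phi_x)$. Here $\xi$ is an isonormal process on the Hilbert space spanned by vectors $\phi_x$, and translations act unitarily on that space. For a finite list of sites $T$ and $\lambda>0$, put $A_{T,\lambda}=I+\lambda^{-1}\sum_{t\in T}\phi_t\otimes\phi_t$. We use two standard kriging identities:

$$v_{T,\lambda}(x):=\langle\phi_x,A_{T,\lambda}^{-1}\phi_x\rangle=\min_a\Big\{\Big\|\phi_x-\sum_{t\in T}a_t\phi_t\Big\|^2+\lambda|a|^2\Big\},\tag{1}$$

$$\log\det A_{T\cup x,\lambda}=\log\det A_{T,\lambda}+\log(1+v_{T,\lambda}(x)/\lambda).\tag{2}$$

**Step 1: every design carries little information.** Let $T$ be any list of $m$ sites in $Q$. On $\mathcal E$, at least half of the shifts $y\in Q$ satisfy

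$$\sum_{t\in T}e_W(y+t)^2\le 2m\varepsilon^2/|Q|<1.$$

By Fubini's theorem, some fixed $y$ satisfies this with probability at least $e^{-m}/2$. There are $2^m$ ways to assign branches to the sites. Hence some fixed vector $b$ has

$$P\big(|W_{y+T}-b|^2\le Cm\varepsilon^2\big)\ge e^{-m}2^{-m-1}.$$

The left side is at most $e^{Cm}E\exp\{-|W_{y+T}-b|^2/(2\varepsilon^2)\}\le e^{Cm}(\det A_{T,\varepsilon^2})^{-1/2}$. Therefore $\log\det A_{T,\varepsilon^2}\le Cm$ for every such $T$.

Now choose $m$ sites greedily, each maximizing the current $v$ over $Q$, as in the information gain arguments of Srinivas et al. (2010). The successive maxima do not increase. By (2), the resulting list $T_*$ satisfies

$$\log\det A_{T_*,\varepsilon^2}\le Cm,\qquad \sup_Qv_{T_*,\varepsilon^2}\le C\varepsilon^2.\tag{3}$$

**Step 2: a deterministic approximant.** Let $V_0$ be the span of $\{\phi_t:t\in T_*\}$, and let $\phi_x^\perp$ be the component of $\phi_x$ orthogonal to it. By (1) and (3), the operator $\int_Q\phi_x^\perp\otimes\phi_x^\perp\,dx$ has trace at most $C\varepsilon^2$.

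Enlarge $V_0$ to $V$ by adding the $m$ leading eigenvectors of this operator, or all of them if there are fewer. Put

$$u(x)=\mu+\xi(P_V\phi_x)=\mu+\langle w,\phi_x\rangle,\qquad w\in V.$$

Then $\|w\|^2$ is chi-squared with at most $2m$ degrees of freedom. Also, $\int_Q(W-u)^2$ is a weighted sum of independent $\chi_1^2$ variables, with total weight at most $C\varepsilon^2$ and largest weight at most $C\varepsilon^2/m$.

Chernoff's bound gives $\|w\|^2\le Cm$ and $\int_Q(W-u)^2\le C\varepsilon^2$ outside an event of probability at most $e^{-m}$. Some outcome in $\mathcal E$ satisfies both bounds. Fix it. We now have a continuous function $u$ with

$$\|w\|^2\le Cm,\qquad\int_Qe_u^2\le C\varepsilon^2.\tag{4}$$

**Step 3: a one-sided prediction inequality.** Let $F$ be a first or third difference of $u$, with any step. Then $F(x)=\langle w',\phi_x\rangle$ with $\|w'\|\le8\|w\|$.

Let $T\subset Q$ be an ordered finite set with $|T|\ge m$, and let $T^-$ be the set of differences $t'-t$ with $t'$ preceding $t$. We claim that, for every $x$,

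$$F(x)^2\le C\frac m{|T|}\sum_{y\in T^-}F(x+y)^2+Cm\varepsilon^2.\tag{5}$$

Take $\lambda=|T|\varepsilon^2/m$. Monotonicity and concavity of $\log\det$, together with (3), give

$$\log\det A_{T,\lambda}\le\log\det A_{T_*,\varepsilon^2}+\lambda^{-1}\sum_{t\in T}v_{T_*,\varepsilon^2}(t)\le Cm.$$

Add the sites of $T$ in order. By (2), some site $t$ has variance $v$ at most $C\lambda m/|T|=C\varepsilon^2$ given its predecessors. By (1), there are coefficients with

$$|a|^2\le Cm/|T|,\qquad \Big\|\phi_t-\sum_{t'\text{ before }t}a_{t'}\phi_{t'}\Big\|\le C\varepsilon.$$

Translate $t$ to $x$ and take the inner product with $w'$. The Cauchy–Schwarz inequality gives (5).

Now let $T$ be an increasingly fine grid on a segment. In the limit, for any axis-parallel segment $J$ of length $\ell$ with endpoint $x$,

$$F(x)^2\le Cm\Big(\int_JF^2+\varepsilon^2\Big).\tag{6}$$

**Step 4: a lattice that detects the cone.** Put $N=(\beta/\varepsilon)^{1/2}$. Let $\Delta$ be the backward difference in $x_2$ with step $1/N$. The functions $g_\pm$ are Lipschitz and have third derivatives $O(|x|^{-2})$. So on $[-3\ell,3\ell]^2$,

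$$|\Delta^3g_\pm(x)|\le CN^{-1}(1+N|x|)^{-2}.\tag{7}$$

Since $g_+-g_-\ge c|x|$, there are constants $H,c_1>0$ such that, on the same square,

$$g_+-g_--|\Delta^3g_\pm|\ge c_1/N\quad\text{whenever }x_2\le-H/N.\tag{8}$$

As $N\to\infty$, the functions $N(\Delta^3g_\pm)(y/N)$ converge locally uniformly to $\pm$ the unit-step third difference of $|z'(0)y|$. This limit cannot vanish at $(1,k)$ for all integers $k\le-H-1$. If it did, $|z'(0)(1,k)^T|$ would agree there with a polynomial. Its square, a quadratic in $k$ without real roots, would then be the square of a real polynomial.

After decreasing $c_1$, we therefore have a fixed disc $U\subset\{y_2\le-H\}$ such that, for large $N$,

$$|\Delta^3g_\pm(y/N)|\ge c_1/N,\qquad y\in U.\tag{9}$$

Average over $y\in U$ and use (4). For some $y$, the lattice $\mathbb L=(y+\mathbb Z^2)/N$ satisfies

$$\sum_{x\in\mathbb L\cap Q}e_u(x)^2\le CN^2\varepsilon^2=C\beta^2/N^2,\tag{10}$$

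and the integrals of $e_u^2$ along its rows and columns in $Q$ sum to at most $CN\varepsilon^2\le C\varepsilon^{3/2}$. Fix this $y$, and put $x^*=y/N$.

**Step 5: the branch is constant away from the tip.** On the frame $Q\setminus(-\ell,\ell)^2$ we have $|z|\ge\kappa$ for a constant $\kappa\in(0,1]$. Let $I$ be a maximal segment of a lattice row or column in the frame. Its length is at least $3\ell$.

The modulus of continuity $\omega$ of $u$ on $I$ is continuous and vanishes at zero. Suppose that $\omega(\varepsilon)\ge\kappa/2$. Then there is a step $h$ along $I$, with $|h|\le\varepsilon$, such that $F=u(\cdot+h)-u$ has maximum modulus exactly $\kappa/2$ on $I'=I\cap(I-h)$. On $I'$,

$$|F(x)|\le2e_u(x)+2e_u(x+h)+C\varepsilon.$$

This is immediate if either error is at least $\kappa/4$. Otherwise $|u-\tau|\ge3\kappa/4$ at both points, while $u-\tau$ changes by at most $\kappa/2+C\varepsilon$. The same branch is then nearest at both points, and the bound follows because that branch is Lipschitz.

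Thus $\int_{I'}F^2\le C\varepsilon^{3/2}$. Every point of $I'$ is an endpoint of a subsegment of length $\ell$. So (6) gives $\kappa^2/4\le Cm\varepsilon^{3/2}\le C\varepsilon^{1/2}$, which is false for small $\varepsilon$. Hence $\omega(\varepsilon)<\kappa/2$.

If $u-\tau$ vanished on $I$, we would have $e_u\ge\kappa/4$ on a segment of length $\varepsilon$. This contradicts $\int_Ie_u^2\le C\varepsilon^{3/2}$, so $u-\tau$ has constant sign on $I$. These segments connect all lattice points of the frame. The same branch is therefore nearest to $u$ at all of them. Call it $g$.

**Step 6: the tip cannot be reached.** Order the points of $\mathbb L\cap Q$ by $x_2$, and then by $x_1$. Call a point *switched* if the other branch is strictly nearer to $u$ than $g$ is. Let $x^\circ$ be the first point that is switched or equals $x^*$. Then $x^\circ\in(-\ell,\ell)^2$ and $x_2^\circ\le-H/N$. At all earlier points, $|u-g|=e_u$, because (10) gives $e_u<1$.

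Use (8) if $x^\circ$ is switched, and (9) otherwise. Together with (10), this gives

$$|\Delta^3u(x^\circ)|\ge(c_1-C\beta)/N.$$

Fix $\beta$ so that the right side is at least $c_1/(2N)$.

Apply (5) with $F=\Delta^3u$ and $T=N^{-1}\mathbb Z^2\cap[0,\ell]^2$, ordered in the same way. For small $\theta$ we have $|T|\ge\ell^2N^2\ge m$. The values of $F$ on $x^\circ+T^-$ involve only earlier points of $\mathbb L\cap Q$. By (7) and (10), their squares sum to at most $C/N^2$. Therefore

$$\frac{c_1^2}{4}\le C\frac m{N^2}+Cm\varepsilon^2N^2\le C\theta(\beta^{-1}+\beta).$$

This is a contradiction for small $\theta$. ∎

## Proof of Theorem 2

We first record the upper half of Theorem 3. Suppose that $e^{-t}A\preceq A'\preceq e^tA$, and likewise for $B,B'$. Then $\log\varrho$ and the logarithm of the argument of $M$ each change by $O(t)$. The function $v\mapsto M(e^v)$ has bounded first and second derivatives, so

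$$|K(h;A,B)-K(h;A',B')|\le Ct.\tag{11}$$

Since $0\le K\le1$ and $\Sigma_0$ has compact range, $\|R_\Sigma-R_0\|\le Cd(\Sigma)$.

The covariance matrix of one replicate has eigenvalues in $[\eta^2,\eta^2+s\sigma^2]$. The usual Gaussian formulas then show that the Hellinger distance between $p_\Sigma$ and $p_{\Sigma'}$ is comparable to $\|R_\Sigma-R_{\Sigma'}\|$. They also give

$$E\log(p_{\Sigma_0}/p_\Sigma)\le Cd(\Sigma)^2,\qquad E\log^2(p_{\Sigma_0}/p_\Sigma)\le Cd(\Sigma)^2.\tag{12}$$

**Part (a).** Let $S=\sum_{k<n}r_k$, which is positive by Theorem 1. Jensen's inequality and (12) give $-E\log(Z_{k+1}/Z_k)\le Cr_k$. Since $EZ_k\le1$, it follows that $E(-\log Z_k)_+\le CS+1$ for $k<n$.

Choose $k<n$ with $r_k\le S/n$, and put $\varepsilon=4\sqrt{S/n}$. By Markov's inequality, each of the following has probability at least $7/8$:

$$\Pi_k(d\le\varepsilon)\ge\tfrac12,\qquad Z_k\ge e^{-8(CS+1)},\qquad\int_{d\le\varepsilon}\Lambda_k^\gamma\,d\Pi\le8\Pi(d\le\varepsilon).$$

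They hold together for some data, so $\Pi(d\le\varepsilon)\ge e^{-C(S+1)}$.

If $\varepsilon\ge\varepsilon_0$, then $S\ge cn$. Otherwise Theorem 1 gives $\sqrt n\le C\sqrt S(S+1)$. In both cases $S\ge cn^{1/3}$.

**Part (b).** We use the prior mass ratio argument of Castillo (2008). Let $\varphi(\varepsilon)=-\log\Pi(d\le\varepsilon)$. The claim is immediate if $\varphi$ is ever infinite. Otherwise, $\varphi(\varepsilon)\ge\theta/\varepsilon$ forces

$$\varphi(\varepsilon)-\varphi(2\varepsilon)\ge\theta/(4\varepsilon)$$

for infinitely many $\varepsilon=2^{-j}$. For these $\varepsilon$, take $n=\lfloor a\varepsilon^{-3}\rfloor$ with a constant $a>0$.

Apply Jensen's inequality on $\{d\le2\varepsilon\}$, and then Chebyshev's inequality with (12). With probability tending to one, $Z_n\ge\Pi(d\le2\varepsilon)e^{-Cn\varepsilon^2}$. Hence

$$E\,\Pi_n(d\le\varepsilon)\le o(1)+\exp\{(Ca-\theta/4)/\varepsilon\}.$$

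This tends to zero for a small $a$ that does not depend on the prior. ∎

## Proof of Theorem 3

Only the lower bound remains. We recover $\Sigma$ from the principal irregular term of the covariance, a device familiar from Stein (1999). Here it must be done without any regularity of $\Sigma$.

The Bessel series gives

$$M(q)=M_1(q)+\psi(q)M_2(q),$$

where $M_1,M_2$ are entire and $M_2(0)\ne0$. Here $\psi(q)=q^\nu$, or $q^\nu\log q$ if $\nu$ is an integer. Also,

$$\varrho(A,B)=\prod_i\{2\sqrt{\mu_i}/(1+\mu_i)\}^{1/2},$$

where the $\mu_i$ are the eigenvalues of $A^{-1}B$. In particular, $1-\varrho(A,B)$ is comparable to $\|A-B\|^2$ on compact sets of positive definite matrices.

**Step 1: if $R_{\Sigma_j}\to R_0$ in $L^2$, then $d(\Sigma_j)\to0$.** We may pass to subsequences, so assume convergence almost everywhere. Choose $x_0$ such that convergence holds at $(x_0,y)$ for almost every $y$. Put $L_j=\Sigma_j(x_0)^{-1/2}$ and $S_j=L_j\Sigma_jL_j$. Then

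$$R_{\Sigma_j}(y,y')=K(L_j(y-y');S_j(y),S_j(y')),\qquad S_j(x_0)=I.$$

Since $\min R_0>0$, for almost every $y$ the matrices $S_j(y)$ eventually lie in a fixed compact set of positive definite matrices, and $L_j(y-x_0)$ is bounded. Thus $L_j$ is bounded, and we may assume $L_j\to L$.

By Fubini's theorem, almost every interior $x$ belongs to a countable dense set on which these bounds hold and all pairwise correlations converge. Any subsequence has a further subsequence along which $S_j\to S$ on that set. There,

$$K(L(y-y');S(y),S(y'))=R_0(y,y').\tag{13}$$

Fix $0<\kappa<\min(\nu,1)$. We have $\varrho(S(y),S(y'))\ge R_0(y,y')\ge1-C|y-y'|^{2\kappa}$. So $S$ is $\kappa$-Hölder, and $S$ and (13) extend to $D$.

Fix a unit vector $e$ and an integer $p>2\nu/\kappa$. Let $x_i=x+ite$ for $1\le i\le I$, where $I$ exceeds the dimension of the polynomials of degree at most $p$ in four variables. For each small $t>0$, choose a unit vector $(w_i)$ annihilating all such polynomials in $(it,S(x_i))$.

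Sum (13) at $(x_i,x_k)$ against $w_iw_k$. By Taylor's theorem, analytic terms contribute $O(t^{\kappa(p+1)})$. This is $o(t^{2\nu})$, even after multiplication by the factor $\log t$ that occurs for integer $\nu$. The left side is therefore

$$M_2(0)\,t^{2\nu}\,(e^TLS(x)^{-1}Le)^\nu\sum_{i,k}w_iw_k\psi((i-k)^2)+o(t^{2\nu}).$$

The right side has the same expansion, with $e^T\Sigma_0(x)^{-1}e$ in place of $e^TLS(x)^{-1}Le$.

Up to sign, $\psi(h^2)$ is strictly conditionally positive definite on vectors annihilating polynomials of degree at most $\lfloor\nu\rfloor$ (Wendland 2005, Chapter 8). By compactness, the double sum stays away from zero. It follows that $LS(x)^{-1}L=\Sigma_0(x)^{-1}$.

Thus $L$ is invertible, and every subsequential limit of $S_j(x)$ equals $L\Sigma_0(x)L$. Hence $\Sigma_j\to\Sigma_0$ almost everywhere, and $d(\Sigma_j)\to0$.

**Step 2: the linearization is bounded below.** Let $G(x,y)$ be the gradient of $K(x-y;A,\Sigma_0(y))$ in $A$, at $A=\Sigma_0(x)$. It is bounded on $D^2$ and analytic off the diagonal. For a field $H$ of symmetric matrices, put

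$$\mathcal TH(x,y)=\langle G(x,y),H(x)\rangle+\langle G(y,x),H(y)\rangle.$$

For a unit vector $e$, we can write $K(te;A,B)=F_1+\psi(t^2)F_2$, with $F_1,F_2$ analytic in $(t,A,B)$. At $t=0$ and $A=B$, the derivative of $F_2$ in a direction $(H,H')$ is a nonzero multiple of

$$e^TA^{-1}(H+H')A^{-1}e.\tag{14}$$

Since $\psi(t^2)$ is not analytic at zero, an identity $f_1(t)+\psi(t^2)f_2(t)=0$ near zero, with $f_1,f_2$ analytic, forces $f_2(0)=0$.

Fix $x\in D$, and suppose that a matrix $H$ is orthogonal to $G(x,y)$ for all $y\in D\setminus\{x\}$. Analytic continuation extends this to a full punctured neighborhood of $x$. Then (14), with $H'=0$, gives $H=0$. So the $G(x,y)$ span the symmetric matrices, and the continuous function $\int_D G(x,y)\otimes G(x,y)\,dy$ is uniformly positive definite. On $L^2(D)$, the operator $\mathcal T^*\mathcal T$ is therefore an invertible multiplication operator plus a compact operator.

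Suppose that $\mathcal TH=0$. Near any interior $x$, choose three generic points $y_i\ne x$ for which the $G(x,y_i)$ form a basis. Solving the three equations shows that $H$ has an analytic version near $x$. Now (14), with $H'=H(x)$, shows that this version vanishes. Thus $\mathcal T$ is injective, and the Fredholm alternative gives $\|\mathcal TH\|\ge c\|H\|$.

**Step 3: conclusion.** By Step 1 and the boundedness of $d$, it suffices to treat small $d(\Sigma)$. Fix a small $\delta>0$, and let $B=\{x:\|\Sigma(x)-\Sigma_0(x)\|>\delta\}$.

Since $R_\Sigma\le\varrho$, there is $\delta'>0$ such that $R_0(x,y)-R_\Sigma(x,y)\ge\delta'$ whenever

$$x\in B,\qquad|x-y|\le\delta',\qquad\|\Sigma(y)-\Sigma_0(y)\|\le\delta'.$$

For small $d(\Sigma)$, the last condition holds for at least half of the $y\in D$ within $\delta'$ of $x$. Hence $|B|\le C_\delta\|R_\Sigma-R_0\|^2$.

Put $H=(\Sigma-\Sigma_0)1_{B^c}$. Use Taylor's theorem on $B^c\times B^c$, and the boundedness of $G$ elsewhere. This gives

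$$c\|H\|\le\|\mathcal TH\|\le\|R_\Sigma-R_0\|+C(\delta+|B|^{1/2})\|H\|.$$

The last term can be absorbed when $\delta$, and then $d(\Sigma)$, are small. Finally, $d(\Sigma)^2\le C\|H\|^2+|B|$. ∎

## Comparison of Priors

We compare two priors, each built from independent centered Matérn processes.

- **Prior A** has the form used by Paciorek and Schervish. The log eigenvalues have smoothness 2, and the eigenvector coordinates $a,b$ have smoothness 3.
- **Prior B** puts processes of smoothness $\alpha>0$ on the three entries of $\log\Sigma$.

**Theorem 4.** Suppose also that every circular point in $D$ is nondegenerate.

(a) Prior A has $\Pi(d\le\varepsilon)\ge e^{-C/\varepsilon}$ for small $\varepsilon$. Thus the order in Theorem 1 is sharp.

(b) For fixed $\gamma<1$, Prior A has $r_n\le Cn^{-2/3}$, and Prior B has $r_n\le Cn^{-\alpha/(\alpha+1)}$.

(c) The same bounds hold for $\gamma=1$ after the following changes. In Prior A, fix the eigenvectors at their true values. In Prior B, condition on $\sup\|\log\Sigma\|\le B_0$, for any fixed $B_0>\sup\|\log\Sigma_0\|$.

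With those changes when $\gamma=1$, the results are:

| Prior | $n^{-1}\sum_{k<n}r_k$ |
|---|---|
| Every spectral prior | at least $cn^{-2/3}$ |
| Prior A | of exact order $n^{-2/3}$ |
| Prior B | at most $Cn^{-\alpha/(\alpha+1)}$ |

For $\alpha>2$, Prior B beats every spectral prior by a power of $n$.

## Proof of Theorem 4

A Matérn process $W$ of smoothness $\alpha$ on $D$ has reproducing kernel Hilbert space $H^{\alpha+1}(D)$. It satisfies $-\log P(\|W\|_\infty\le\delta)\le C\delta^{-2/\alpha}$ (van der Vaart and van Zanten 2011). By the Cameron–Martin formula,

$$-\log P(\|W-h\|_\infty\le\delta)\le C\big(\|h\|_{H^{\alpha+1}}^2+\delta^{-2/\alpha}\big).\tag{15}$$

**Part (a), eigenvalues.** Let $\chi$ be a smooth cutoff that is zero on $[0,1/2]$ and one on $[1,\infty)$. Put $h_\pm=\tau\pm|z|\chi(|z|/\sqrt\varepsilon)$. The zeros of $z$ are finite in number and nondegenerate, so

$$\|h_\pm-g_\pm\|_2\le C\varepsilon,\qquad\|h_\pm\|_{H^3}^2\le C+C\int_{|z|\ge\sqrt\varepsilon/2}|z|^{-4}\le C/\varepsilon.$$

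By (15), both log eigenvalues are uniformly within $\varepsilon$ of $h_\pm$ with probability at least $e^{-C/\varepsilon}$.

**Part (a), eigenvectors.** Write $z=z_1+iz_2=|z|e^{2i\phi}$ and $w=a+ib$. The traceless part of $\log\Sigma$ has complex coordinate $\frac12\log(\lambda_1/\lambda_2)(w/|w|)^2$. For an angle $\zeta$, define

$$w_\zeta=|z|^{5/2}\big(e^{-i\zeta}z+e^{i\zeta}|z|\big)=2|z|^{7/2}\cos(\phi-\zeta)\,e^{i\phi}.$$

Where $w_\zeta\ne0$, we have $(w_\zeta/|w_\zeta|)^2=z/|z|$. The fourth derivatives of $w_\zeta$ are $O(|z|^{-1/2})$, so its $H^4$ norm is bounded uniformly in $\zeta$.

Apply (15) to each coordinate, with center $\varepsilon^{-1/2}w_\zeta$ and $\delta=\varepsilon^{3/2}$. With probability at least $e^{-C/\varepsilon}$, we get $\|\varepsilon^{1/2}w-w_\zeta\|_\infty\le2\varepsilon^2$. On this event,

$$\int_D\big||z|(w/|w|)^2-z\big|^2\le C\int_D|z|^2\min\{1,\varepsilon^4/|w_\zeta|^2\}.$$

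The average of the right side over $\zeta$ is at most $C\varepsilon^2\int_D|z|^{-3/2}\le C\varepsilon^2$. Choose $\zeta$ for which it does not exceed this average. Independence now gives $\Pi(d\le C\varepsilon)\ge e^{-C/\varepsilon}$, which proves (a).

**Part (b).** We use the tempering argument of Zhang (2006). Put $J(\Sigma)=-\log E(p_\Sigma/p_{\Sigma_0})^\gamma$. For $\gamma<1$, this is at least a multiple of the squared Hellinger distance, so $J\ge cd^2$ by Theorem 3.

We have $E[Z_n\int e^{nJ}d\Pi_n]=1$. Jensen's inequality and (12) give

$$cn\,r_n\le-E\log Z_n\le Cn\varepsilon^2-\log\Pi(d\le\varepsilon).$$

For Prior A, take $\varepsilon=n^{-1/3}$. For Prior B, (15) bounds the last term by $C\varepsilon^{-2/\alpha}$, and we take $\varepsilon=n^{-\alpha/(2\alpha+2)}$.

**Part (c).** Keep these values of $\varepsilon$. For both modified priors, (11) shows that the Hellinger distance is Lipschitz in the uniform norm of the underlying GPs.

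The uniform balls around $h_\pm$, or around $\log\Sigma_0$, have prior mass at least $e^{-Cn\varepsilon^2}$. On them, $\Sigma$ is uniformly close to $\Sigma_0$ and $d\le C\varepsilon$, so $E(p_{\Sigma_0}/p_\Sigma)\le1+C\varepsilon^2$. Jensen's inequality gives $EZ_n^{-1}\le e^{Cn\varepsilon^2}$. Hence $Z_n\ge e^{-C_1n\varepsilon^2}$ outside an event of probability at most $e^{-n\varepsilon^2}$.

By van der Vaart and van Zanten (2008, Theorem 2.1), the small ball bound yields a set of parameters with two properties. Its complement has prior mass at most $e^{-(C_1+1)n\varepsilon^2}$, and its log covering number at uniform radius $C\varepsilon$ is at most $Cn\varepsilon^2$.

By Ghosal, Ghosh, and van der Vaart (2000, Theorem 7.1), for large $C_2$ there is a test of $\Sigma_0$ against the part of this set at Hellinger distance greater than $C_2\varepsilon$, with both errors at most $e^{-(C_1+1)n\varepsilon^2}$. These bounds and Theorem 3 give $E\,\Pi_n(d>C\varepsilon)\le4e^{-n\varepsilon^2}$. Since $d\le2$, it follows that $r_n\le C\varepsilon^2$. ∎

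## Conclusions

With two inputs and replicated data, one nondegenerate circular kernel limits every spectral prior to the rate usually associated with two derivatives, even though the true kernel matrices are analytic. Learning the hyperparameters does not remove the limit, and neither does knowing the eigenvectors. Placing the stationary GPs on the matrix logarithm does remove it, and uses three processes instead of four.

Several cases remain open. For the full Prior A, the matching upper bound is proved only for tempered posteriors. We have not treated a single densely observed realization or more than two inputs. Low-rank knot approximations to the hyperpriors are not stationary, so Theorem 1 does not apply to them.
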